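# An Inverse-Square Law for Linear Observers of Stationary Finite-Level Quantum Stochastic Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the accuracy of linear observers for stable time-invariant $d$-level quantum plants, which are driven by vacuum fields and monitored through output field quadratures. We ask what fraction of the stationary variance of every observable can be removed by filtering. The fraction is maximised over the Hamiltonian, the coupling operators, the measurement and the observer. For unrestricted observers the maximum is $1/(d+1)$. We prove that for linear observers of any order it lies between $1/d^2$ and $16/d^2$, so that the Kalman-like filter of Vladimirov and Petersen falls short by a factor of order $d$ even on the most favourable plant. The maximum is found exactly for two-level plants, where it equals $2-\sqrt3$, and for plants of any dimension whose invariant state is maximally mixed. We also construct plants on which polynomial observers of fixed degree $p+1\geqslant3$ remove a fraction of order at least $d^{-1-1/p}$. Cubic observers therefore exceed the linear limit when $d$ is large.

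## 1. Introduction

This paper studies how well a finite-level open quantum system can be tracked by processing its measurement record linearly. For a system governed by the Hudson–Parthasarathy calculus [1], the mean square optimal estimates come from the Belavkin filter [2, 3], which is nonlinear in the record. Vladimirov and Petersen [4] used the closed moment dynamics of finite-level systems to design a Luenberger observer, whose optimal gain is determined by a Riccati equation. Their construction takes the plant and the measurement as given. It does not say how small the solution of the Riccati equation can be, or how much is lost through linearity.

Here, the plant, the measurement and the observer are all optimised. One observable can be tracked closely by measuring it strongly, so the substantive problem is to track all of them at once. Let $\Gamma$ be the invariant covariance matrix of the plant variables and $P$ the real part of the steady-state error covariance matrix. We consider the largest $\kappa$ such that

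$$P\preccurlyeq(1-\kappa)\,\mathrm{Re}\,\Gamma .$$

This number does not depend on the choice of plant variables, and an upper bound on it is a lower bound on the estimation error.

The main result is that $\kappa\leqslant16/d^2$ for every linear observer of every stable time-invariant $d$-level plant with vacuum inputs and quadrature measurements. An isotropically coupled plant gives $\kappa\sim2/d^2$, so the order is optimal. On the same plant, the Belavkin filter reaches $\kappa=1/(d+1)$. For a register of $N$ qubits, the best linear and nonlinear fractions are thus of orders $4^{-N}$ and $2^{-N}$. For linear observers, we also prove that the isotropic plant is exactly optimal among all two-level plants, and among all plants with a maximally mixed invariant state. A second example shows that degree three suffices to improve the exponent.

The proofs compare the sum of the relaxation rates of the plant with the observer gains by taking a weighted trace of the Riccati equation. The natural weight is the inverse covariance of the estimate. It yields the exact results, but only a bound of order $1/d$ when the invariant state $\rho$ has a large eigenvalue. The general bound is obtained by adding a multiple of the map $x\mapsto\rho x\rho$ to this covariance before inverting it. Invariance of $\rho$ then eliminates the Hamiltonian from the additional terms.

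The closest earlier results concern particular qubit measurements. Wei and Nazarov [5] and Ruskov, Korotkov and Mølmer [6] analysed simultaneous monitoring of the three Pauli matrices, which is the case $d=2$ of our isotropic plant. In [6], running averages of the outputs are compared with the conditional state and found to fall short of it. Tracking of two Pauli matrices by filtered outputs is discussed in [7]. Tsang [8] introduced polynomial (Volterra) quantum filters and expressed their errors through correlation functions. Chen et al. [9] proved that the errors of causal linear estimates obey the Heisenberg inequality. Recent work on reduced filters [10, 11] concerns the number of state variables needed by an exact filter.

We know of no earlier bound that holds over all plants of a given dimension and separates linear from nonlinear observers. Three ingredients below are known:

- The nonlinear benchmark $1/(d+1)$ is a Bayesian form of the Gill–Massar inequality [12].
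- The formula for the trace of a Lindblad generator is standard; see, for example, [13].
- The orthogonality argument in Section 3 is the classical one of linear least squares filtering.

Section 2 specifies the plants and the performance criterion. Section 3 derives a trace identity for the optimal linear estimate. Section 4 proves the inverse-square bound, and Section 5 proves the bound which gives the exact results. Sections 6 and 7 contain the two examples. Section 8 summarises the results and the remaining questions.

## 2. Finite-level plants and explained variance

We use the model of [4]. The plant variables $X=(X_k)_{1\leqslant k\leqslant n}$ are self-adjoint, and their pairwise products are affine functions of $X$. The Hamiltonian $H$ and the vector $L$ of $m$ self-adjoint coupling operators are affine in $X$ with constant coefficients, where $m$ is any even number. The plant and its record $Z$ satisfy

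$$
\begin{aligned}
\mathrm dX&=(AX+b)\,\mathrm dt+B(X)\,\mathrm dW,\qquad B(X)=-i[X,L^{\mathrm T}],\\
\mathrm dZ&=2DJL\,\mathrm dt+D\,\mathrm dW=:(CX+h)\,\mathrm dt+D\,\mathrm dW .
\end{aligned}\tag{2.1}
$$

Here, $\mathrm dW\mathrm dW^{\mathrm T}=(I_m+iJ)\mathrm dt$ with $J=\left[\begin{smallmatrix}0&I\\-I&0\end{smallmatrix}\right]$. The constant matrix $D\in\mathbb R^{r\times m}$ has full row rank and satisfies $DJD^{\mathrm T}=0$.

Throughout the paper, the word *plant* includes the following assumptions:

- the identity and $X_1,\ldots,X_n$ are linearly independent;
- the matrix $A$ is Hurwitz;
- the input fields are in the vacuum state;
- the system starts in its invariant state $\rho$.

The span of the identity and the plant variables is a finite-dimensional $*$-algebra. A self-adjoint central element $y_0+y^{\mathrm T}X$ commutes with $H$ and $L$, so it is conserved. Hence $A^{\mathrm T}y=0$ and $y=0$. The centre is therefore trivial, and the algebra can be identified with $\mathbb C^{d\times d}$, where $n=d^2-1$ and $d\geqslant2$. Thus, $d$-level systems exhaust the stable models of [4] with linearly independent variables.

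We write $\langle x,y\rangle=\mathrm{Tr}(x^\dagger y)$ for the Frobenius inner product and $\|\cdot\|$ for its norm. The real Euclidean space of Hermitian $(d\times d)$-matrices is denoted by $\mathbb H$. The eigenvalues of $\rho$ are $\pi_1,\ldots,\pi_d$, and $e_{jk}$ are the matrix units in its eigenbasis.

An invertible transformation of $Z$ gives $DD^{\mathrm T}=I_r$. If $r<m/2$, any unit row orthogonal to the rows of $D$ and $DJ$ can be appended to $D$, which only enlarges the record. In proving limits on estimation, we may therefore assume that $r=m/2$. Put

$$u:=DJL,\qquad v:=-DL,\qquad c:=u+iv .$$

The rows of $D$ and $DJ$ now form an orthonormal basis, whence $(DJ-iD)^\dagger(DJ-iD)=I_m+iJ$. The Heisenberg generator and its adjoint take the form

$$
\mathcal Gx=G^\dagger x+xG+\sum_{a=1}^r c_a^\dagger xc_a,\qquad
\mathcal Lx=Gx+xG^\dagger+\sum_{a=1}^r c_axc_a^\dagger,
\tag{2.2}
$$

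where $G=-iH-\frac12\sum_ac_a^\dagger c_a$ and $\mathcal L\rho=0$.

We use the following form of the quantum filtering theorem [2, 3]. For $x\in\mathbb H$, the conditional expectation of its Heisenberg evolution $x(t)$, given the record up to time $t$, is $\langle x,\rho_t\rangle$. The density matrix $\rho_t$ satisfies $\rho_0=\rho$ and

$$
\begin{aligned}
\mathrm d\rho_t&=\mathcal L\rho_t\,\mathrm dt+\sum_a\big(c_a\rho_t+\rho_tc_a^\dagger-2\langle u_a,\rho_t\rangle\rho_t\big)\mathrm d\nu_a,\\
\mathrm dZ_a&=2\langle u_a,\rho_t\rangle\,\mathrm dt+\mathrm d\nu_a,
\end{aligned}\tag{2.3}
$$

where $\nu$ is a standard Wiener process in the filtration of $Z$. In particular, $\mathbf E\rho_t=\rho$.

For an integer $p\geqslant1$, let $\mathcal P_p(t)$ be the closed linear span in $L^2$ of the constants and the products of at most $p$ increments of the entries of $Z$ within $[0,t]$. Let $\mathcal P_\infty(t)$ consist of all square integrable functions of this record. The space $\mathcal P_1(t)$ contains the outputs of linear observers of every order, including time-varying ones.

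Define $\mathrm{var}(x):=\mathrm{Tr}(\rho x^2)-\langle\rho,x\rangle^2$. The minimum of $\mathbf E(x(t)-\zeta)^2$ over $\zeta\in\mathcal P_p(t)$ equals $\mathrm{var}(x)$ minus the variance of the orthogonal projection of $\langle x,\rho_t\rangle$ onto $\mathcal P_p(t)$. This minimum is nonincreasing in $t$, because the plant is stationary and an observer can discard the beginning of the record. Hence,

$$
q_p(x):=\mathrm{var}(x)-\lim_{t\to\infty}\ \min_{\zeta\in\mathcal P_p(t)}\mathbf E(x(t)-\zeta)^2
$$

is a quadratic form satisfying $0\leqslant q_p\leqslant\mathrm{var}$. We call it the explained variance. The performance criterion is

$$
\kappa_p:=\inf\Big\{\frac{q_p(x)}{\mathrm{var}(x)}:\ x\in\mathbb H,\ \mathrm{var}(x)>0\Big\}.
\tag{2.4}
$$

Singular invariant states can be dealt with at once. Since $\mathbf E\rho_t=\rho$, the state $\rho_t$ is almost surely supported on the range of $\rho$. Suppose $\rho$ is singular, and consider the Hermitian matrices whose only nonzero blocks connect its range with its kernel. They form a space of dimension at least $2(d-1)$, on which $\mathrm{var}$ is positive definite and every $q_p$ vanishes. Thus, $\kappa_p=0$ in this case.

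The following version of the Gill–Massar inequality [12] serves as a benchmark. It involves the operator $\mathcal Jx:=\frac12(\rho x+x\rho)$ on $\mathbb H$, for which $\langle x,\mathcal Jx\rangle=\mathrm{Tr}(\rho x^2)$.

**Theorem 2.1.** *Every $d$-level plant satisfies $\kappa_\infty\leqslant1/(d+1)$.* □

*Proof.* We may assume that $\rho\succ0$. Since $\frac12(\pi_j+\pi_k)\geqslant\sqrt{\pi_j\pi_k}$ and $\rho_t$ is a density matrix,

$$
\langle\rho_t,\mathcal J^{-1}\rho_t\rangle\leqslant\mathrm{Tr}\big((\rho^{-1/2}\rho_t)^2\big)\leqslant\big(\mathrm{Tr}(\rho^{-1/2}\rho_t)\big)^2\leqslant\mathrm{Tr}(\rho^{-1}\rho_t).
$$

The right-hand side has mean $d$. If $I,x_1,\ldots,x_n$ is a $\mathcal J$-orthonormal basis of $\mathbb H$, the left-hand side equals $1+\sum_k\langle x_k,\rho_t\rangle^2$. The observables $x_k$ have zero mean and unit variance, so $(d^2-1)\kappa_\infty\leqslant\sum_kq_\infty(x_k)\leqslant d-1$. ∎

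## 3. Second moments of the optimal linear estimate

Define a symmetric operator $\mathcal R$ on $\mathbb H$ by

$$\langle x,\mathcal Rx\rangle:=q_1(x)+\langle\rho,x\rangle^2 .$$

It describes the second moments of the optimal linear estimates in the steady state. By construction,

$$
\kappa_1\mathcal J\preccurlyeq\mathcal R\preccurlyeq\mathcal J,\qquad\mathcal RI=\mathcal JI=\rho .
\tag{3.1}
$$

The next theorem shows that the observer of [4] is optimal among all linear observers and rewrites its Riccati equation in terms of $\mathcal R$.

**Theorem 3.1.** *The optimal Luenberger observer of [4] minimises the mean square error over $\mathcal P_1(t)$. Moreover, for all $x\in\mathbb H$,*

$$
-2\langle x,\mathcal R\mathcal Gx\rangle=\sum_a\langle g_a,x\rangle^2,
\tag{3.2}
$$

*where*

$$
g_a:=c_a\rho+\rho c_a^\dagger-2\mathcal Ru_a=2(\mathcal J-\mathcal R)u_a+i[v_a,\rho].
\tag{3.3}
$$
□

*Proof.* Let $\mu:=\mathbf EX$. The observer in [4, Section 5] is

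$$
\mathrm d\xi=(A\xi+b)\mathrm dt+K(C\varepsilon\,\mathrm dt+D\,\mathrm dW),\qquad K=PC^{\mathrm T}+B(\mu)D^{\mathrm T},
$$

with $\xi(0)=\mu$, the error $\varepsilon:=X-\xi$, and $P(t):=\mathrm{Re}\,\mathbf E(\varepsilon\varepsilon^{\mathrm T})$. The error has zero mean and satisfies $\mathrm d\varepsilon=(A-KC)\varepsilon\,\mathrm dt+(B(X)-KD)\mathrm dW$.

Suppose $\zeta$ and $\eta$ are real square integrable processes adapted to the record, with $\mathrm d\zeta=\eta\,\mathrm dt+f^{\mathrm T}(C\varepsilon\,\mathrm dt+D\,\mathrm dW)$ for a deterministic function $f$. The quantum Ito formula gives

$$
\frac{\mathrm d}{\mathrm dt}\mathbf E(\varepsilon\zeta)=(A-KC)\mathbf E(\varepsilon\zeta)+\mathbf E(\varepsilon\eta)+\big(PC^{\mathrm T}+B(\mu)D^{\mathrm T}-K\big)f,
$$

and the last term vanishes by the choice of $K$.

Taking the entries of $\xi$ as $\zeta$ gives a homogeneous linear equation for $\mathbf E(\varepsilon\xi^{\mathrm T})$ with zero initial condition. Hence, $\mathbf E(\varepsilon\xi^{\mathrm T})=0$. Taking $\zeta=\int_0^tf^{\mathrm T}\mathrm dZ$, for which $\eta=f^{\mathrm T}(C\xi+h)$, now gives $\mathbf E(\varepsilon\zeta)=0$. The error is thus orthogonal to $\mathcal P_1(t)$, which contains the entries of $\xi(t)$. This proves the first assertion.

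By this orthogonality, the covariance matrix $Q$ of $\xi$ satisfies

$$
\dot Q=AQ+QA^{\mathrm T}+KK^{\mathrm T},\qquad Q(0)=0,\qquad P=\mathrm{Re}\,\Gamma-Q .
\tag{3.4}
$$

As shown in Section 2, $Q(t)$ converges. The equation is autonomous, so the limit is an equilibrium. We now use $Q$, $P$, $K$ for the limit values.

For $x=y_0I+y^{\mathrm T}X(0)$, we have $q_1(x)=y^{\mathrm T}Qy$ and $\langle\rho,\mathcal Gx\rangle=0$. Therefore,

$$-2\langle x,\mathcal R\mathcal Gx\rangle=-2y^{\mathrm T}QA^{\mathrm T}y=|K^{\mathrm T}y|^2 .$$

The matrix $P$ represents the quadratic form of $\mathcal J-\mathcal R$. Also, $CX+h=2u$ and $B(X)D^{\mathrm T}=i[X,v^{\mathrm T}]$. Hence,

$$(K^{\mathrm T}y)_a=2\langle x,(\mathcal J-\mathcal R)u_a\rangle+i\,\mathrm{Tr}(\rho[x,v_a])=\langle g_a,x\rangle,$$

which establishes (3.2). ∎

Subtracting a multiple of $I$ from $c_a$ leaves $g_a$ unchanged by (3.1), and it leaves (2.2) unchanged after an adjustment of $H$. Until the end of Section 5, we therefore assume that $\mathrm{Tr}\,c_a=0$. The trace of $\mathcal G$ as an operator on $\mathbb H$ is then

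$$
\mathrm{Tr}\,\mathcal G=d\,\mathrm{Tr}(G+G^\dagger)+\sum_a|\mathrm{Tr}\,c_a|^2=-dT,
$$

where

$$T:=\sum_a\|c_a\|^2=\sum_a\big(\|u_a\|^2+\|v_a\|^2\big).$$

Since $A$ is Hurwitz, $T>0$.

Let $\mathcal S$ be any symmetric operator such that $\mathcal M:=\mathcal R+\mathcal S\succ0$, and let $x_1,\ldots,x_{d^2}$ be an $\mathcal M$-orthonormal basis of $\mathbb H$. Then $\mathrm{Tr}\,\mathcal G=\sum_k\langle x_k,\mathcal M\mathcal Gx_k\rangle$. Summation of (3.2) over the basis gives

$$
2dT=\sum_a\langle g_a,\mathcal M^{-1}g_a\rangle-2\sum_k\langle x_k,\mathcal S\mathcal Gx_k\rangle .
\tag{3.5}
$$

The next two sections use this identity with different choices of $\mathcal S$.

## 4. An inverse-square bound for linear observers

The following theorem bounds $\kappa_1$ and also shows that many independent observables are poorly estimated.

**Theorem 4.1.** *Every $d$-level plant with $d\geqslant5$ satisfies*

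$$
\kappa_1\leqslant\frac{12}{d(d-4)} .
\tag{4.1}
$$

*More generally, let $\ell\geqslant0$ be an integer such that $d>4+9\ell/2$. Then there is a subspace of $\mathbb H$ of dimension $\ell+1$ on which $\mathrm{var}$ is positive definite and*

$$
q_1(x)\leqslant\frac{12}{d(d-4-9\ell/2)}\,\mathrm{var}(x).
\tag{4.2}
$$
□

*Proof.* The case of singular $\rho$ was settled in Section 2, so let $\rho\succ0$. Diagonalise $q_1$ relative to $\mathrm{var}$ on the space of zero-mean observables, and let $\kappa$ be the $(\ell+1)$th smallest eigenvalue. It suffices to bound $\kappa$ by the coefficient in (4.2), and we may assume that $\kappa>0$. The identity and all but the first $\ell$ eigenvectors span a subspace $\mathbb U$ of codimension $\ell$, on which

$$
\langle x,\mathcal Rx\rangle\geqslant\kappa\langle x,\mathcal Jx\rangle .
\tag{4.3}
$$

We apply (3.5) with

$$\mathcal Sx:=s\,\rho x\rho,\qquad s:=\kappa d/3 .$$

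Write $z:=\sqrt s\,\rho^{1/2}x\rho^{1/2}$, so that $\langle x,\mathcal Sx\rangle=\|z\|^2$, and put $\tilde c_a:=\rho^{-1/2}c_a\rho^{1/2}$. Invariance of $\rho$ means that

$$
G\rho+\rho G^\dagger=-\sum_ac_a\rho c_a^\dagger .
\tag{4.4}
$$

Multiplying by $\rho^{-1}$ and taking the trace, we obtain

$$
\sum_a\|\tilde c_a\|^2=T .
\tag{4.5}
$$

*The first sum in (3.5).* By (3.3),

$$\langle g_a,x\rangle=s^{-1/2}\langle\tilde c_a+\tilde c_a^\dagger,z\rangle-2\langle u_a,\mathcal Rx\rangle .$$

Since $\langle x,\mathcal Mx\rangle=\|z\|^2+\langle x,\mathcal Rx\rangle$, the Cauchy–Schwarz inequality gives

$$
\langle g_a,\mathcal M^{-1}g_a\rangle=\sup_{x\ne0}\frac{\langle g_a,x\rangle^2}{\langle x,\mathcal Mx\rangle}\leqslant\frac4s\|\tilde c_a\|^2+4\langle u_a,\mathcal Ru_a\rangle .
$$

By (3.1), $\langle u_a,\mathcal Ru_a\rangle\leqslant\mathrm{Tr}(\rho u_a^2)\leqslant\|c_a\|^2$. In view of (4.5),

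$$
\sum_a\langle g_a,\mathcal M^{-1}g_a\rangle\leqslant\Big(\frac{12}{\kappa d}+4\Big)T .
\tag{4.6}
$$

*The second sum in (3.5).* Cyclicity of the trace yields

$$
\mathrm{Tr}\big(\rho x\rho\,(G^\dagger x+xG)\big)=\mathrm{Tr}\big(x\rho x\,(G\rho+\rho G^\dagger)\big),
$$

so (4.4) eliminates $G$. We also have

$$s\,\mathrm{Tr}(x\rho x\,c_a\rho c_a^\dagger)=\|z\tilde c_a\|^2,\qquad s\,\mathrm{Tr}(\rho x\rho\,c_a^\dagger xc_a)=\langle\tilde c_az,z\tilde c_a\rangle\in\mathbb R .$$

Consequently, for $x\in\mathbb H$,

$$
\begin{aligned}
-2\langle x,\mathcal S\mathcal Gx\rangle&=2\sum_a\big(\|z\tilde c_a\|^2-\langle\tilde c_az,z\tilde c_a\rangle\big)\\
&\leqslant2\sum_a\big\|z\tilde c_a-\tfrac12\tilde c_az\big\|^2=:\Phi(x).
\end{aligned}\tag{4.7}
$$

The form $\Phi$ is nonnegative, which will allow $\mathcal M$ to be replaced with its lower bound.

Choose the $\mathcal M$-orthonormal basis so that $d^2-\ell$ of its elements span $\mathbb U$. Each of the other $\ell$ elements has $\|z\|\leqslant1$. By (4.5), it satisfies

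$$
\Phi(x_k)\leqslant2\big(\tfrac32\big)^2T=\tfrac92T .
\tag{4.8}
$$

On $\mathbb U$, the form of $\mathcal M$ dominates that of $\mathcal M_0:=\kappa\mathcal J+\mathcal S$ by (4.3). Hence, for every $y\in\mathbb H$,

$$
\sum_{x_k\in\mathbb U}\langle y,x_k\rangle^2=\sup_{0\ne x\in\mathbb U}\frac{\langle y,x\rangle^2}{\langle x,\mathcal Mx\rangle}\leqslant\langle y,\mathcal M_0^{-1}y\rangle .
$$

Since $\Phi$ is a sum of squares of linear functionals, $\sum_{x_k\in\mathbb U}\Phi(x_k)$ does not exceed the sum of $\Phi$ over an $\mathcal M_0$-orthonormal basis of $\mathbb H$.

Such a basis is obtained by normalising the matrices $e_{jj}$, $e_{jk}+e_{kj}$ and $i(e_{jk}-e_{kj})$, with $j<k$. Extend $\Phi$ to complex matrices by its defining formula in (4.7). By the parallelogram law, the sum can be computed on the matrix units instead, which gives

$$
\sum_{x_k\in\mathbb U}\Phi(x_k)\leqslant\sum_a\sum_{j,k=1}^dw_{jk}\Big(2(\tilde c_a\tilde c_a^\dagger)_{kk}+\tfrac12(\tilde c_a^\dagger\tilde c_a)_{jj}-2\,\mathrm{Re}\big(\overline{(\tilde c_a)_{jj}}\,(\tilde c_a)_{kk}\big)\Big).
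\tag{4.9}
$$

Here,

$$
w_{jk}:=\frac{s\pi_j\pi_k}{s\pi_j\pi_k+\kappa(\pi_j+\pi_k)/2}=\frac1{1+t_j+t_k},\qquad t_j:=\frac3{2d\pi_j}.
$$

The symmetric matrix $(w_{jk})$ is positive semi-definite, because $w_{jk}=\int_0^\infty\mathrm e^{-\tau}\mathrm e^{-\tau t_j}\mathrm e^{-\tau t_k}\mathrm d\tau$. The last term in (4.9) therefore makes a nonpositive contribution. Furthermore, concavity and $\sum_j\pi_j=1$ imply that

$$
\sum_{j=1}^dw_{jk}\leqslant\sum_{j=1}^d\frac{\pi_j}{\pi_j+3/(2d)}\leqslant\frac{2d}5 .
$$

By (4.5), the right-hand side of (4.9) is thus at most $(2+\frac12)\frac{2d}5T=dT$.

Substitution of this bound and (4.6)–(4.8) into (3.5), followed by division by $T$, gives

$$2d\leqslant\frac{12}{\kappa d}+4+d+\frac{9\ell}2 .$$

This proves (4.2), and (4.1) is the case $\ell=0$. ∎

For $d\geqslant16$, the choice $\ell=\lfloor d/18\rfloor$ gives a space of observables of dimension greater than $d/18$ on which no linear observer explains more than the fraction $24/d^2$ of the variance.

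## 5. Exact bounds for two-level and maximally mixed plants

The choice $\mathcal S=0$ in (3.5) gives a bound which depends on the largest eigenvalue of $\rho$ and is exact in two cases.

**Theorem 5.1.** *Every $d$-level plant satisfies*

$$
d\,\kappa_1\leqslant\bar\sigma\,(1-\kappa_1)^2,\qquad\bar\sigma:=\min\{1,\ 2\max_j\pi_j\}.
\tag{5.1}
$$

*In particular, if $d=2$ or $\rho=I/d$, then $\kappa_1\leqslant\chi_d$, where*

$$
\chi_d:=1-\frac d4\big(\sqrt{d^2+8}-d\big)
\tag{5.2}
$$

*is the root of $d^2\chi=2(1-\chi)^2$ in $(0,1)$.* □

*Proof.* Let $\kappa_*\in(0,1)$ solve $d\kappa_*=\bar\sigma(1-\kappa_*)^2$, and suppose that $\kappa_1>\kappa_*$. Then $\rho\succ0$ and $\mathcal R\succ0$.

If $d\geqslant3$, then $\kappa_*\leqslant(5-\sqrt{21})/2<0.21$. If $d=2$, then $\bar\sigma=1$ and $|\pi_1-\pi_2|<1$. We can therefore fix $\kappa\in(\kappa_*,\kappa_1]$ such that, with $\theta:=1-\kappa$,

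$$
\kappa\leqslant0.21\quad\text{if }d\geqslant3,\qquad2\kappa(\pi_1-\pi_2)^2\leqslant\theta^2\quad\text{if }d=2 .
\tag{5.3}
$$

We will show that $d\kappa\leqslant\bar\sigma\theta^2$, which contradicts $\kappa>\kappa_*$.

For real $y_1,y_2$, the function $\lambda\mapsto((1-\lambda)y_1+y_2)^2/\lambda$ is convex and nonnegative on $[\kappa,1]$. It is bounded there by the sum of its endpoint values, namely $(\theta y_1+y_2)^2/\kappa+y_2^2$. We apply this bound in an eigenbasis of $\mathcal J^{-1/2}\mathcal R\mathcal J^{-1/2}$, whose spectrum lies in $[\kappa,1]$. By (3.1), we can replace $u_a$ in the second expression in (3.3) with $\breve u_a:=u_a-\langle\rho,u_a\rangle I$. Thus, (3.5) gives

$$
2d\kappa T\leqslant\sum_a\Big(\big\|2\theta\mathcal J\breve u_a+i[v_a,\rho]\big\|_{\mathcal J^{-1}}^2+\kappa\big\|i[v_a,\rho]\big\|_{\mathcal J^{-1}}^2\Big),
\tag{5.4}
$$

where $\|y\|_{\mathcal J^{-1}}^2=\sum_{j,k}2|y_{jk}|^2/(\pi_j+\pi_k)$.

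For a given channel $a$, the diagonal entries contribute

$$
4\theta^2\sum_j\pi_j(\breve u_a)_{jj}^2\leqslant2\bar\sigma\theta^2\sum_j(u_a)_{jj}^2 .
\tag{5.5}
$$

Indeed, the variance of numbers $y_j$ with probabilities $\pi_j$ is at most $(\max_j\pi_j)\sum_jy_j^2$. It is also at most $\frac14(\max_jy_j-\min_jy_j)^2\leqslant\frac12\sum_jy_j^2$.

For a channel $a$ and a pair $j<k$, write

$$
\alpha:=(u_a)_{jk},\quad\beta:=i(v_a)_{jk},\quad\sigma:=\pi_j+\pi_k,\quad\epsilon:=\frac{\pi_k-\pi_j}\sigma,\quad\tau:=\frac\sigma{\bar\sigma}\leqslant1 .
$$

The entries $(j,k)$ and $(k,j)$ contribute $4\sigma(|\theta\alpha+\epsilon\beta|^2+\kappa\epsilon^2|\beta|^2)$ to the right-hand side of (5.4), and $2(|\alpha|^2+|\beta|^2)$ to $T$. Since $(c_a)_{jk}=\alpha+\beta$ and $\overline{(c_a)_{kj}}=\alpha-\beta$, invariance of $\rho$ gives

$$
\begin{aligned}
0=\mathrm{Tr}(\rho\mathcal L\rho)&=\sum_a\sum_{j,k}|(c_a)_{jk}|^2\pi_k(\pi_j-\pi_k)\\
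&=-\sum_a\sum_{j<k}\sigma^2\epsilon\big(\epsilon(|\alpha|^2+|\beta|^2)+2\,\mathrm{Re}(\alpha\bar\beta)\big).
\end{aligned}
$$

Add this identity, multiplied by $4\theta/\bar\sigma$, to (5.4). The contribution of the pair becomes $4\bar\sigma\Psi$, where

$$
\Psi=(\tau\theta^2-\theta\tau^2\epsilon^2)|\alpha|^2+2\theta\tau(1-\tau)\epsilon\,\mathrm{Re}(\alpha\bar\beta)+\tau\epsilon^2(1+\kappa-\theta\tau)|\beta|^2 .
$$

The middle term does not exceed $(1-\tau)(\theta^2|\alpha|^2+\tau^2\epsilon^2|\beta|^2)$, so

$$
\Psi\leqslant\theta^2|\alpha|^2+\epsilon^2\big(\tau-\tau^3+\kappa(\tau+\tau^2)\big)|\beta|^2 .
$$

The coefficient of $|\beta|^2$ is also at most $\theta^2$. For $d=2$, this follows from $\tau=1$ and (5.3). For $d\geqslant3$, we use $\epsilon^2\leqslant1$, (5.3) and $\tau(\tau-0.7)^2\geqslant0$ to obtain

$$
\tau-\tau^3+\kappa(\tau+\tau^2)\leqslant1.7\tau-1.19\tau^2<0.61<0.79^2\leqslant\theta^2 .
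$$

Thus, $\Psi\leqslant\theta^2(|\alpha|^2+|\beta|^2)$. Together with (5.5), this gives $2d\kappa T\leqslant2\bar\sigma\theta^2T$, the required contradiction. The last assertion follows because $\bar\sigma=2/d$ when $d=2$ or $\rho=I/d$. ∎

By (5.1), $\kappa_1<1/(d+1)$ in every dimension. For $d\leqslant16$, this implies $\kappa_1\leqslant16/d^2$. For $d\geqslant16$, the same inequality follows from (4.1). This proves the bound announced in the introduction.

**Corollary 5.2.** *Every $d$-level plant has an observable $x$ with $\mathrm{var}(x)>0$ such that*

$$
\mathbf E(x(t)-\zeta)^2\geqslant\Big(1-\frac{16}{d^2}\Big)\mathrm{var}(x)
$$

*for all $t\geqslant0$ and all linear estimates $\zeta\in\mathcal P_1(t)$.* □

For the Pauli plants of [4, Section 6], we have $\chi_2=2-\sqrt3$. Whatever the energy, coupling and measurement parameters of a stable plant, the steady-state error matrix satisfies

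$$y^{\mathrm T}Py\geqslant(\sqrt3-1)\big(1-(y^{\mathrm T}\mu)^2\big)$$

for some unit vector $y\in\mathbb R^3$.

## 6. Example: an isotropically coupled plant

Both examples have $H=0$ and Hermitian couplings $c_1,\ldots,c_r$. They are realised in (2.1) by taking a basis of traceless Hermitian matrices as $X(0)$, with $L=(c_1,\ldots,c_r,0,\ldots,0)^{\mathrm T}$ and $D=[\,0\ \ {-I_r}\,]$. Their invariant state is $I/d$.

We will use the following symmetry. Suppose a unitary matrix $U$ satisfies $Uc_aU^\dagger=\sum_{a'}O_{aa'}c_{a'}$ for a real orthogonal matrix $O$. Then $(U\rho_tU^\dagger,O^{\mathrm T}Z)$ solves (2.3) with the Wiener process $O^{\mathrm T}\nu$, and so has the same law as $(\rho_t,Z)$. The spaces $\mathcal P_p(t)$ are unchanged by this transformation of $Z$. Therefore,

$$
q_p(U^\dagger xU)=q_p(x).
\tag{6.1}
$$

**Theorem 6.1.** *Let $H=0$, and let $c_1,\ldots,c_n$ be an orthonormal basis of the traceless Hermitian matrices. Then $\kappa_1=\chi_d$ and $\kappa_\infty=1/(d+1)$.* □

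*Proof.* The completeness relation $\sum_ac_axc_a=(\mathrm{Tr}\,x)I-x/d$ gives $\mathcal Gx=(\mathrm{Tr}\,x)I-d\,x$. With $X(0)=c$, we have

$$A=-dI_n,\qquad C=2I_n,\qquad B(\mu)=0,\qquad\mathrm{Re}\,\Gamma=I_n/d .$$

The solution of (3.4) is a scalar matrix. Its limit $(\kappa_1/d)I_n$ satisfies $-2\kappa_1+4(1-\kappa_1)^2/d^2=0$, whence $\kappa_1=\chi_d$.

For the purity $\phi_t:=\mathrm{Tr}\,\rho_t^2$, the Ito formula applied to (2.3) gives

$$
\begin{aligned}
\frac{\mathrm d}{\mathrm dt}\mathbf E\phi_t&=\mathbf E\big((2-2d\phi_t)+(2+2d\phi_t-8\,\mathrm{Tr}\,\rho_t^3+4\phi_t^2)\big)\\
&\geqslant4\,\mathbf E(1-\phi_t)^2\geqslant4(1-\mathbf E\phi_t)^2,
\end{aligned}
$$

where we used $\mathrm{Tr}\,\rho_t^3\leqslant\phi_t$. Hence, $\mathbf E\phi_t\to1$ and $\sum_aq_\infty(c_a)=1-1/d$.

The relation (6.1) holds for all unitary $U$, so $q_\infty$ is proportional to $\mathrm{var}$. Since $\sum_a\mathrm{var}(c_a)=(d^2-1)/d$, the factor is $1/(d+1)$. ∎

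The equation for $\chi_d$ and the inequality $\chi_d\leqslant2-\sqrt3$ imply that $1<d^2\chi_d<2$ and $d^2\chi_d\to2$. Taking suprema over all $d$-level plants and their measurements, we conclude that

$$
\frac1{d^2}<\chi_d\leqslant\sup\kappa_1\leqslant\frac{16}{d^2},\qquad\sup\kappa_\infty=\frac1{d+1}.
\tag{6.2}
$$

The first supremum equals $\chi_d$ when $d=2$, and also when it is restricted to plants with $\rho=I/d$.

## 7. Example: polynomial observers beyond the linear bound

The next plant combines a strong measurement of the level populations with a weak isotropic measurement. A product of $p$ increments of a population channel detects whether the corresponding level is occupied. One more factor then estimates a coherence involving that level.

**Theorem 7.1.** *For all integers $d,p\geqslant2$, there is a $d$-level plant with $\rho=I/d$ such that*

$$
\kappa_{p+1}\geqslant\frac1{1000\,p^2\,d^{1+1/p}} .
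\tag{7.1}
$$
□

*Proof.* Put $\gamma:=p^2d^{1/p}/4\geqslant1$ and $f:=(e_{12}+e_{21})/\sqrt2$, and let $H=0$. The couplings are the $d$ matrices $\sqrt\gamma\,e_{jj}$, together with the elements of an orthonormal basis of $\mathbb H$ containing $f$, each divided by $\sqrt d$. Then

$$
\mathcal Gx=\mathcal Lx=\frac{\mathrm{Tr}\,x}dI-x-\gamma(x-\mathrm{diag}\,x),
$$

so the plant is stable.

The symmetry (6.1) holds for diagonal unitary matrices and permutation matrices. The former make the diagonal matrices and the off-diagonal planes, indexed by $j<k$, mutually orthogonal for $q_{p+1}$, and make this form scalar on each plane. The latter equate these scalars and make the form scalar on the traceless diagonal matrices. It therefore suffices to bound the ratio in (2.4) for $e_{11}-e_{22}$ and $f$. Their variances are $2/d$ and $1/d$, respectively. For a zero-mean observable $x$ and nonzero $\zeta\in\mathcal P_{p+1}(t)$, projection onto $\zeta$ gives

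$$
q_{p+1}(x)\geqslant\frac{\big(\mathbf E(\zeta\langle x,\rho_t\rangle)\big)^2}{\mathbf E\zeta^2}.
\tag{7.2}
$$

*Statistics of a population channel.* Let $Z_1$ and $Z_f$ be the records of the channels $\sqrt\gamma\,e_{11}$ and $f/\sqrt d$. For a real step function $\varphi$, equation (2.3) shows that $\Lambda(t):=\mathbf E\big(\rho_t\exp\int_0^t\varphi\,\mathrm dZ_1\big)$ satisfies

$$
\dot\Lambda=\mathcal L\Lambda+\sqrt\gamma\,\varphi\,(e_{11}\Lambda+\Lambda e_{11})+\tfrac12\varphi^2\Lambda .
$$

This equation preserves diagonal matrices. On them, it is the Feynman–Kac equation of the following classical model. A stationary chain $\omega_t$ on $\{1,\ldots,d\}$ is resampled uniformly at rate one, and $Z_1$ is the sum of $2\sqrt\gamma\int_0^t\mathbf 1_{\{\omega_s=1\}}\mathrm ds$ and an independent Wiener process. Differentiation in the values of $\varphi$ shows that

$$\mathbf E\big(\eta\,(\rho_t)_{jj}\big)=\mathbf E\big(\eta\,\mathbf 1_{\{\omega_t=j\}}\big)$$

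for every polynomial $\eta$ in the increments of $Z_1$ within $[0,t]$, where the right-hand side is computed in the classical model. We take

$$
\eta:=\prod_{k=1}^p\sqrt p\,\Big(Z_1\big(\tfrac kp\big)-Z_1\big(\tfrac{k-1}p\big)\Big),\qquad\lambda:=2\sqrt{\gamma/p}.
$$

Given the chain, the factors are independent Gaussian variables with unit variance and means in $[0,\lambda]$. The means vanish if the chain avoids level 1 during $[0,1]$, and they equal $\lambda$ if it stays there. The probability of visiting level 1 during $[0,1]$ is at most $2/d$. Since $\lambda^2\geqslant p$ and $\lambda^{2p}\geqslant d$,

$$
\mathbf E\eta^2\leqslant1+\frac2d(1+\lambda^2)^p\leqslant(1+2\mathrm e)\frac{\lambda^{2p}}d\leqslant\frac{7\lambda^{2p}}d .
\tag{7.3}
$$

The conditional mean of $\eta$ is nonnegative. With probability $\mathrm e^{-t}/d$, the chain starts at level 1 and is not resampled before time $t$. Hence, for $t\geqslant1$,

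$$
\mathbf E\big(\eta\,(\rho_t)_{11}\big)\geqslant\frac{\mathrm e^{-t}\lambda^p}d,\qquad\mathbf E\big(\eta\,(\rho_t)_{22}\big)\geqslant0 .
\tag{7.4}
$$

*The diagonal observable.* On a path with at least one resampling in $[0,1]$, changing the last sampled value from 2 to 1 preserves its probability and cannot decrease the conditional mean of $\eta$. Such paths therefore contribute a nonnegative amount to $\mathbf E(\eta\langle e_{11}-e_{22},\rho_1\rangle)$. The paths without resampling contribute $\lambda^p/(\mathrm ed)$. By (7.2) and (7.3),

$$
\frac{q_{p+1}(e_{11}-e_{22})}{\mathrm{var}(e_{11}-e_{22})}\geqslant\frac1{14\,\mathrm e^2},
$$

which exceeds the right-hand side of (7.1).

*The off-diagonal observable.* Put $\delta:=1/(1+\gamma)\leqslant\frac12$. For $t\geqslant1$, let $\zeta_t:=\eta\,(Z_f(t)-Z_f(1))\in\mathcal P_{p+1}(t)$ and $\psi(t):=\mathbf E(\zeta_t\langle f,\rho_t\rangle)$. Since $2f^2=e_{11}+e_{22}$, equation (2.3) gives

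$$
\dot\psi=-(1+\gamma)\psi+d^{-1/2}\,\mathbf E\big(\eta\,((\rho_t)_{11}+(\rho_t)_{22})\big),\qquad\psi(1)=0 .
$$

It follows from (7.4) that

$$
\psi(1+\delta)\geqslant(1-\mathrm e^{-1})\,\mathrm e^{-3/2}\,\delta\lambda^pd^{-3/2}\geqslant\tfrac18\,\delta\lambda^pd^{-3/2}.
$$

The drift of $Z_f$ is bounded in modulus by $\sqrt{2/d}\leqslant1$. Its Wiener increment after time 1 is independent of $\eta$. Thus, (7.3) implies

$$\mathbf E\zeta_{1+\delta}^2\leqslant(\sqrt\delta+\delta)^2\,\mathbf E\eta^2\leqslant\frac{28\,\delta\lambda^{2p}}d .$$

Finally, (7.2) and $\delta\geqslant1/(2\gamma)$ give

$$
\frac{q_{p+1}(f)}{\mathrm{var}(f)}\geqslant\frac\delta{1792\,d}\geqslant\frac1{896\,p^2d^{1+1/p}},
$$

which establishes (7.1). ∎

With $p=2$, cubic observers achieve $\kappa_3\geqslant d^{-3/2}/4000$ on this plant. For large $d$, this exceeds what linear observers achieve on any plant. With $p=\lceil\log_2d\rceil$ and $d\geqslant3$, the nonlinear optimum is reached up to a factor of order $\log^2d$.

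## 8. Conclusion

For stationary stable $d$-level plants with vacuum inputs and quadrature measurements, the largest fraction of variance that linear observers can remove from all observables has order $d^{-2}$, whereas unrestricted observers reach $1/(d+1)$. Changing the Hamiltonian, the couplings, the number of field channels, the measured quadratures or the order of the observer cannot improve this rate for the Kalman-like filter of [4]. Products of three measurement increments can improve it on suitable plants.

The exact linear optimum has been found for $d=2$ and for maximally mixed invariant states. For general plants with $d\geqslant3$, only its order is determined: the limit points of $d^2\sup\kappa_1$ as $d\to\infty$ lie in $[2,12]$. We have not determined whether quadratic observers can improve the exponent, or whether the exponents in Theorem 7.1 are optimal. Time-varying plants, measurement feedback and photon counting are outside the model considered here.
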